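# Spiral-Up Laws for Inventory Systems That Mistake Output for Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a periodic-review, backlogging inventory system with random capacity, run by a firm that treats its past output as a sample of its capacity. In every period the firm fits empirical distributions to its demand and output records. It then adopts, without any cap, the base-stock level that minimizes long-run average cost in the fitted model. We assume i.i.d. demands and capacities, bounded capacity with mean above mean demand, and a demand density on $[0,\bar d]$ that is bounded, bounded away from zero, and continuous at zero. We prove that inventory diverges almost surely, however much spare capacity there is, and we find the exact rate and constant. If the firm never salvages, its inventory is asymptotic to $\kappa_1t^{1/2}$ and its regret has order $T^{3/2}$. If it salvages down to its target, its inventory is asymptotic to $\kappa_2t^{2/5}$ and its regret has order $T^{7/5}$. Observing the true capacity in a vanishing fraction of periods does not prevent the average cost from diverging.

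*Key words:* inventory; random capacity; censored data; spiral-down effect; regret analysis

## 1. Introduction

A plant records what it made, which is often less than what it could have made. A planner who needs a capacity distribution may nevertheless take it from the output log. The same shortcut is open to a buyer who judges a supplier by its past deliveries.

Chen, Shi, and Duenyas (2020) introduced a learning model with this kind of censoring and designed an algorithm with $O(\sqrt T)$ regret. In motivating it, they warn that a firm which neither explores nor questions its capacity observations will suffer a spiral-down effect. They do not analyze that firm. We ask where its spiral ends.

Experience with censored demand suggests that it should settle at a biased decision that confirms itself. We show that it never settles. Under backlogging, average output equals average demand, so the firm comes to believe that its plant is fully utilized. It protects itself by building stock. That stock is then its only evidence of spare capacity, and the evidence is diluted as the record lengthens. The firm must therefore keep building.

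### 1.1. Main Results, Contributions, and Connections to Prior Work

We call this behavior the *face-value policy*. The firm refits its model in every period, uses the average-cost criterion, and does not cap its target. Under the distributional conditions in the abstract (Assumption 1), we obtain three results.

1. **Without salvage, inventory grows like $\kappa_1t^{1/2}$** (Theorem 1). The constant is determined by a Markov chain in which the firm overcorrects by a factor of exactly two. When capacity is always at least $2\bar d$, we solve this chain explicitly (Corollary 1). The plant then stands idle in a fraction of periods equal to the Gini coefficient of demand. Moreover, $\kappa_1$ stays bounded away from zero as the demand variance shrinks at a fixed mean.

2. **With salvage down to the target, inventory grows like $\kappa_2t^{2/5}$** (Theorem 2). Salvaged units also count as evidence of spare capacity, which slows the spiral and changes its exponent. The constant involves the demand density at zero.

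3. **Sublinear exploration is no cure** (Theorem 3). If the firm observes its true capacity in any $o(t)$ of the first $t$ periods and pools these observations with the rest, its average cost still diverges.

The face-value policy is thus eventually worse than every fixed base-stock level.

The main difficulty is that the fitted model approaches critical load, where the optimal target is extremely sensitive to the data. One new observation moves the target enough to alter the next production decision, and this feedback determines both constants. For Theorem 2 we must compute the one-period change of a target of size $t^{2/5}$ with error $o(t^{-1/5})$. Proposition 1 provides this accuracy.

### 1.2. Relevant Literature

**Capacitated inventory systems.** Ciarallo et al. (1994) established the optimality of base-stock policies under random capacity. The description of the optimal level through a queue-like shortfall process is due to Tayur (1993) and Güllü (1998). Its behavior near critical load follows from the corrected diffusion approximation of Siegmund (1979), applied to inventories by Glasserman (1997) and Glasserman and Liu (1997). We borrow their change of measure and the form of their expansion. What we add is a stability estimate for the correction term that holds for empirical distributions.

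**Learning with uncertain supply.** Chen et al. (2024) give regret guarantees for lost-sales systems with uncertain supply. Pang et al. (2026) obtain logarithmic regret for a plug-in policy in a Brownian production model, using a consistent estimator. Our firm also uses a plug-in policy, but with a misspecified estimator.

**Misspecified learning.** The closest antecedent is Cooper et al. (2006), who showed how forecasting from data shaped by one's own controls drives airline protection levels to poor values. Cachon and Kök (2007) and Lee et al. (2012) study related feedback in newsvendor models. Pedregal and Trapero (2024) simulate the spiral caused by reading sales as demand. Selçuk et al. (2009) analyze a feedback loop in planned lead times. Esponda and Pouzo (2016) develop a general equilibrium notion for misspecified learners. In our problem no finite target reproduces itself, so the object of interest is a rate of escape. To our knowledge, neither the divergence nor its rates have been established before.

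### 1.3. Organization and General Notation

Section 2 gives the model, Section 3 studies the optimal base-stock level, and Section 4 defines the policy. Section 5 states and proves the theorems. Section 6 solves the case of ample capacity, and Section 7 concludes.

We write $a\wedge b$ and $a\vee b$ for minimum and maximum, $a^+=a\vee0$, and $a^-=(-a)^+$. The symbol $\Rightarrow$ denotes weak convergence, and $a_t\sim b_t$ means $a_t/b_t\to1$. The letter $C$ denotes a deterministic constant that depends only on the model primitives and may change between occurrences. In Section 5, asymptotic statements hold almost surely, and "eventually" means after a finite random time.

## 2. Stochastic Inventory Control with Censored Capacity

Periods are $t=0,1,2,\dots$, and the initial inventory is $x_0=0$. Period $t$ has demand $D_t$ and capacity $U_t$, and proceeds as follows.

1. The firm sees $x_t$ and chooses a target $s_t\in[0,\infty]$. We call $z_t=s_t-x_t$ the *gap*.
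2. It produces $q_t=U_t\wedge z_t^+$ at unit cost $c$, and salvages $\sigma_t$ units at unit value $\theta\le c$. In the version *without salvage*, $\sigma_t=0$. In the version *with salvage*, $\sigma_t=z_t^-$, as in the dynamics of Chen et al. (2020).
3. Demand is observed, and $x_{t+1}=x_t+q_t-\sigma_t-D_t$. The firm pays $hx_{t+1}^++bx_{t+1}^-$, where $h,b>0$.

In both versions,
$$x_{t+1}\ge (x_t+U_t)\wedge s_t-D_t. \tag{1}$$

The firm ordinarily records $\tilde u_t=q_t$ as its capacity observation. It may instead decide in advance to *explore* in period $t$. It then runs at full capacity, records $\tilde u_t=U_t$, and immediately salvages the surplus $U_t-q_t$. Let $a_t$ count the exploring periods before $t$. Let $\mathcal F_t$ contain everything determined before $U_t$ and $D_t$ are drawn.

**Assumption 1.** The sequences $(D_t)$ and $(U_t)$ are i.i.d. and independent of each other, with generic elements $D$ and $U$.

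(a) The law $F$ of $D$ has a density $f$ on $[0,\bar d]$ with $0<f_-\le f\le f_+<\infty$, and $f$ is continuous at $0$.

(b) $0\le U\le\bar u<\infty$, and $\mu=\mathbb E U-\mathbb E D>0$.

We put $B=\bar d\vee\bar u$, $m=\mathbb ED$, $v_D=\operatorname{Var}D$, and $\ell=\log(1+b/h)$.

The regret $\mathcal R_T$ is the realized cost of the first $T$ periods minus $T$ times the optimal long-run average cost under known distributions. Total production and salvage are at most $CT$, so
$$\Big|\mathcal R_T-\sum_{t=1}^T(hx_t^++bx_t^-)\Big|\le CT. \tag{2}$$

## 3. The Optimal Base-Stock Level near Critical Load

Consider a model with independent demand $D_G$ and capacity $U_H$, whose laws $G$ and $H$ live on $[0,B]$. Define its slack and total variance by
$$\nu=\mathbb EU_H-\mathbb ED_G,\qquad v=\operatorname{Var}D_G+\operatorname{Var}U_H .$$
Let $(M_n)$ be the random walk with $M_0=0$ and steps distributed as $X=D_G-U_H$.

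If $\nu>0$, the stationary shortfall after production under any base-stock level is distributed as $V=\sup_{n\ge0}M_n$. The optimal level is the newsvendor quantile
$$S(G,H)=\min\{s:\ \mathbb P(V+D_G>s)\le e^{-\ell}\},$$
where $V$ and $D_G$ are independent and $e^{-\ell}=h/(b+h)$. If $\nu\le0$, we set $S(G,H)=\infty$, meaning production at full capacity.

The two results of this section are proved in the Appendix.

**Lemma 1.** (a) *If $\nu>0$, then $0\le S(G,H)\le B+\ell B^2/(2\nu)$.*

(b) *If $G_n\Rightarrow F$, $H_n\Rightarrow H$, and $(F,H)$ has positive slack, then $S(G_n,H_n)\to S(F,H)$.*

For $0<\eta\le\bar d/4$, call $G$ *$\eta$-regular* if it lives on $[0,\bar d]$, has variance at least $v_D/2$, and gives each interval of length $\eta$ in $[0,\bar d]$ a mass between $f_-\eta/2$ and $2f_+\eta$. For $\nu>0$, define the correction term $\epsilon$ by
$$S(G,H)=\frac{\ell v}{2\nu}+\epsilon(G,H).$$

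**Proposition 1.** *There are constants $\nu_0\in(0,1/3)$ and $C$ with the following properties. Suppose that $G$ is $\eta$-regular and $0<\nu\le\nu_0$.*

(a) $|\epsilon(G,H)|\le C$.

(b) *Suppose that $(G',H')$ satisfies the same hypotheses and has slack in $[\nu/2,2\nu]$. If $G'$ and $H'$ are within total variation distance $\delta$ of $G$ and $H$, respectively, then*
$$|\epsilon(G,H)-\epsilon(G',H')|\le C\big[\eta+(\nu+\delta/\nu)\log(1/\nu)\big].$$

## 4. The Face-Value Policy

### 4.1. Description of the Policy

**Step 0.** Set $s_0=\infty$.

**Step 1.** In period $t\ge1$, form the empirical law $G_t$ of $D_0,\dots,D_{t-1}$ and the empirical law $H_t$ of $\tilde u_0,\dots,\tilde u_{t-1}$.

**Step 2.** Use the target $s_t=S(G_t,H_t)$.

Write $\nu_t$ and $v_t$ for the slack and total variance of $(G_t,H_t)$. Let $A_t=\sum_{i<t}(\sigma_i+\tilde u_i-q_i)$ be the total quantity salvaged. Every unit produced has met demand, is in stock, or has been salvaged. Hence
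$$\Lambda_t:=t\nu_t=\sum_{i<t}(\tilde u_i-D_i)=x_t+A_t. \tag{3}$$
With $k_t=\ell tv_t/2$ and $\epsilon_t=\epsilon(G_t,H_t)$, we obtain
$$s_t=\frac{k_t}{\Lambda_t}+\epsilon_t\qquad\text{whenever }\Lambda_t>0. \tag{4}$$

### 4.2. Overview of the Dynamics

The following informal argument explains the exponents. Suppose that there is no exploration. By (4), one extra unit of output lowers the next target by about $k_t/\Lambda_t^2$. We call this quantity the *gain*.

Without salvage, $\Lambda_t=x_t\approx s_t$. So $x_t^2\approx k_t$, and the gain is one. Each unit produced narrows the gap twice, once by raising the stock and once by lowering the target.

With salvage, $\Lambda_t\approx A_t$, and the gain $g$ has order $t/A_t^2$. After producing $q$ units to reach its target, the firm finds itself above the new target if demand is less than about $gq$. This has probability of order $g$ and causes salvage of order $g$. Thus $dA/dt$ has order $t^2/A^4$. It follows that $A_t$ has order $t^{3/5}$ and $s_t$ has order $t^{2/5}$.

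## 5. Performance Analysis of the Face-Value Policy

Assumption 1 is in force throughout.

**Theorem 1 (No salvage).** *The Markov chain*
$$W_{t+1}=W_t-(U_t\wedge2W_t^+)+D_t \tag{5}$$
*has a unique stationary law. Let $W$ have this law, independently of $U$, and put*
$$Q=U\wedge 2W^+,\qquad \kappa_1=\sqrt{\tfrac{\ell}{2}\,(v_D+\operatorname{Var}Q)}.$$
*Under the face-value policy without salvage or exploration, almost surely $H_t$ converges weakly to the law of $Q$, and*
$$x_t\sim s_t\sim\kappa_1t^{1/2},\qquad \mathcal R_T\sim\tfrac23h\kappa_1T^{3/2}.$$
*Also $\mathbb E\mathcal R_T\sim\frac23h\kappa_1T^{3/2}$.*

**Theorem 2 (Salvage).** *Let $Z=V+D$, where $V$ is the stationary shortfall of the true system and $V,D,U$ are independent. Put*
$$v_*=v_D+\operatorname{Var}(U\wedge Z),\qquad J=\mathbb E[Z^2;\,Z\le U],\qquad \kappa_2=\left(\frac{3\,\ell^3v_*^3}{20\,f(0)\,J}\right)^{1/5}.$$
*Under the face-value policy with salvage and without exploration, almost surely*
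$$x_t\sim s_t\sim\kappa_2t^{2/5},\qquad A_t\sim\frac{\ell v_*}{2\kappa_2}\,t^{3/5},\qquad \mathcal R_T\sim\tfrac57h\kappa_2T^{7/5}.$$

Here $J>0$, because $\mathbb P(Z\le U)=\mathbb P(V=0)>0$.

**Theorem 3 (Exploration).** *Suppose that $a_t/t\to0$ almost surely. Under either version of the face-value policy, $s_t\to\infty$ and $\mathcal R_T/T\to\infty$ almost surely. Without salvage, also $\liminf_t s_t(\sqrt t+a_t)/t>0$.*

### 5.1. Building Blocks

We start with a standard drift estimate in the style of Hajek (1982).

**Lemma 2.** *Let $\chi_t$ be $\mathcal F_{t+1}$-measurable, with $|\chi_t|\le K$ and $\mathbb E[\chi_t\mid\mathcal F_t]\le-1/K$. Suppose that eventually $Y_t$ is finite and $Y_{t+1}\le(Y_t+\chi_t)\vee K$. Then $Y_t^+=O(\log t)$, and the upper limit of the time averages of $Y_t^+$ is at most $K+K^3/2$. If the inequality holds for all $t$ and $Y_0\le K$, then $\sup_t\mathbb EY_t^+<\infty$.*

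Time averages omit any finitely many initial terms that are infinite.

*Proof.* Put $\bar Y_0=0$ and $\bar Y_{t+1}=(\bar Y_t+\chi_t)^+$. If the inequality holds from time $t_1$ onward, induction gives
$$Y_t\le(K+\bar Y_t)\vee\Big(Y_{t_1}+\sum_{t_1\le i<t}\chi_i\Big).$$
The sum tends to $-\infty$, so eventually $Y_t\le K+\bar Y_t$. Under the last hypothesis of the lemma, this holds for all $t$.

By Hoeffding's lemma, $\mathbb E[e^{\lambda\chi_t}\mid\mathcal F_t]\le\rho$ for some $\lambda>0$ and $\rho<1$. Hence $\mathbb Ee^{\lambda\bar Y_t}\le1/(1-\rho)$ for all $t$, and Borel–Cantelli gives $\bar Y_t=O(\log t)$.

Finally, sum the inequality $\bar Y_{t+1}^2\le\bar Y_t^2+2\bar Y_t\chi_t+K^2$. The strong law for martingale differences bounded in $L^2$ yields $(2/K)\sum_{t<T}\bar Y_t\le K^2T+o(T)$. ∎

By the Dvoretzky–Kiefer–Wolfowitz inequality and Borel–Cantelli, the distribution functions eventually satisfy $\|G_t-F\|_\infty\le t^{-2/5}$. For large $t$, this bound makes both $G_t$ and $G_{t+1}$ $t^{-1/3}$-regular, whatever the value of $D_t$.

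**Lemma 3.** *Suppose that $a_t/t\to0$, and put $c_0=\sqrt{\ell v_D/32}$. In either version:*

(a) *$x_t\le2B+B\sqrt{\ell t/2}$ for all $t$.*

(b) *$x_t^-=O(\log t)$, and $x_t^-$ has bounded time averages and bounded expectations.*

(c) *Eventually $\Lambda_t\ge c_0\sqrt t$.*

(d) *$\nu_t\to0$.*

*Proof.* (a) Inventory can rise only if $x_t<s_t$, and it rises by at most $B$. If $0<x_t<s_t$, then $\nu_t\ge x_t/t$ by (3). Lemma 1(a) gives $x_t<B+\ell B^2t/(2x_t)$, so $x_t\le B+B\sqrt{\ell t/2}$. The claim follows by induction.

(b) By (1) and $s_t\ge0$, Lemma 2 applies to $Y_t=-x_t$ with $\chi_t=D_t-U_t$.

(c) Let $t$ be large, and suppose that $\Lambda_t\le2c_0\sqrt t$. Either $s_t=\infty$, or Proposition 1(a) gives
$$s_t\ge\frac{\ell v_D}{8c_0}\sqrt t-C=4c_0\sqrt t-C\ge\Lambda_t+B\ge x_t+B .$$
In both cases $\tilde u_t=U_t$. Lemma 2 therefore applies to $Y_t=2c_0\sqrt t-\Lambda_t$ with $\chi_t=D_t-U_t+\mu/2$. Thus $\Lambda_t\ge2c_0\sqrt t-O(\log t)$.

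(d) Exploration contributes at most $Ba_t=o(t)$ to $A_t$. By (a) and (c), it remains to show that $A_t'=\sum_{i<t}\sigma_i$ is $o(t)$ in the version with salvage. In that version $x_{t+1}\le s_t$, so $\sigma_{t+1}\le(s_t-s_{t+1})^+$.

Fix $\varepsilon>0$. We claim that, eventually, $\nu_t\ge\varepsilon$ implies $|s_{t+1}-s_t|\le\varepsilon$. Otherwise, take a subsequence of counterexamples along which $H_t$ converges weakly. Then $H_{t+1}$ has the same limit, and Lemma 1(b) gives a contradiction.

By (a), $\sigma_t\le x_t^+=O(\sqrt t)$. Together with (b) and (3), this shows that, eventually, $A'_{t+1}\ge2\varepsilon t$ implies $\nu_t\ge\varepsilon$, and hence $\sigma_{t+1}\le\varepsilon$. So $A'$ has increments at most $\varepsilon$ above a line of slope $2\varepsilon$, and increments $O(\sqrt t)$ below it. Therefore $\limsup A_t'/t\le2\varepsilon$. ∎

From here through Section 5.3, there is no exploration. For a sufficiently large constant $t_0$, define the $\mathcal F_t$-measurable event
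$$\mathcal E_t=\{t\ge t_0,\ \ \|G_t-F\|_\infty\le t^{-2/5},\ \ c_0\sqrt t\le\Lambda_t\le\nu_0t/2\}.$$
By Lemma 3, $\mathcal E_t$ holds eventually. Define the gain by $g_t=k_t/\Lambda_t^2$ on $\mathcal E_t$, and by $g_t=0$ otherwise. Since $k_t\le Ct$, we have $0\le g_t\le C$.

**Lemma 4.** *On $\mathcal E_t$,*
$$z_{t+1}=z_t+\sigma_t-(1+g_t)(q_t-D_t)+\zeta_t, \tag{6}$$
*where*
$$|\zeta_t|\le\bar\zeta_t:=C\big[t^{-1/3}+\nu_t\log(1/\nu_t)\big].$$
*Moreover, $\bar\zeta_t\to0$, $g_{t+1}-g_t\to0$, $z_t=O(\log t)$, and $|z_t|$ has bounded time averages.*

*Proof.* Adding one observation from $[0,B]$ increases a sum of squared deviations from the mean by at most $B^2$. So $|k_{t+1}-k_t|\le C$. Also $\Lambda_{t+1}-\Lambda_t=q_t-D_t$. On $\mathcal E_t$, these facts give
$$\Big|\frac{k_{t+1}}{\Lambda_{t+1}}-\frac{k_t}{\Lambda_t}+g_t(q_t-D_t)\Big|\le\frac C{\sqrt t}.$$
They also give $g_{t+1}-g_t\to0$.

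Apply Proposition 1(b) with $\eta=t^{-1/3}$ and $\delta=1/t$. Since $\delta/\nu_t=1/\Lambda_t\le C/\sqrt t$, we get
$$|\epsilon_{t+1}-\epsilon_t|\le C\big[t^{-1/3}+\nu_t\log(1/\nu_t)\big].$$
Now (4) and the inventory balance yield (6). Lemma 3(d) gives $\bar\zeta_t\to0$.

For large $t$, if $z_t\ge B$, then $z_{t+1}\le z_t+(1+g_t)(D_t-U_t)+\mu/2$. If $z_t<B$, then $z_{t+1}\le C$. So Lemma 2 applies to $z_t$.

If $z_t+\sigma_t\ge0$, then $-z_{t+1}\le C$. Otherwise $q_t=\sigma_t=0$, and $-z_{t+1}\le-z_t-D_t+m/2$. So Lemma 2 applies to $-z_t$ as well. ∎

Let $P$ be the Markov kernel obtained from (6) by deleting $\zeta_t$ and freezing the gain. It maps $(z,g)$ to
$$\big(z+\iota z^--(1+g)\big((U\wedge z^+)-D\big),\ g\big),$$
where $\iota=1$ with salvage and $\iota=0$ without. Let $\pi_T$ be the empirical law of the finite pairs $(z_t,g_t)$, $t<T$.

**Lemma 5.** *Almost surely, $(\pi_T)$ is tight, and every weak limit point is stationary for $P$ and has a finite first moment. If $\pi_T\Rightarrow\pi$, then $H_T$ converges weakly to the law of $U\wedge z^+$, where $z$ is drawn from $\pi$ independently of $U$.*

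*Proof.* Tightness and the moment bound follow from Lemma 4.

Let $\varphi$ be bounded and Lipschitz. By Lemma 4, $\varphi(z_{t+1},g_{t+1})$ differs by $o(1)$ from its value with $\zeta_t$ deleted and $g_{t+1}$ replaced by $g_t$. On $\mathcal E_t$, the latter has conditional mean $P\varphi(z_t,g_t)$. The martingale strong law gives $\int(P\varphi-\varphi)\,d\pi_T\to0$. This holds simultaneously for a countable family of $\varphi$ that determines measures. Since $P\varphi$ is bounded and continuous, every limit point is stationary.

For the last claim, apply the same strong law to $q_t^j$ for $j=1,2,\dots$. The conditional mean of $q_t^j$ is a bounded continuous function of $z_t$, and moments determine laws on $[0,B]$. ∎

### 5.2. Proof of Theorem 1

*Step 1: The gain tends to one.* Here $\Lambda_t=x_t$, so (4) gives $z_t=(g_t-1)x_t+\epsilon_t$. We know that $z_t=O(\log t)$, that $\epsilon_t=O(1)$, and that eventually $x_t\ge c_0\sqrt t$. Hence $g_t\to1$.

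For $g=1$ and $\iota=0$, the substitution $W=z/2$ turns $P$ into (5). By Lemma 5, the chain (5) has a stationary law.

*Step 2: The stationary law is unique.* Choose $u_1>0$ with $\mathbb P(U\ge u_1)>0$. From a state $w>0$, the chain moves to $\big((w-U)\vee(-w)\big)+D$. The event $\{U\ge u_1,\ D\le(u_1\wedge w)/2\}$ has positive probability, and on it the new state is at most $(w-u_1/2)\vee(-w/2)$. So the chain can reach $(-\infty,0]$ from every state.

From $w\le0$ it moves to $w+D$, so it can reach $[-\bar d/2,0]$. From that interval, the next state has density at least $f_-$ on $[0,\bar d/2]$. The chain is therefore irreducible with respect to Lebesgue measure on $[0,\bar d/2]$. An irreducible chain has at most one stationary probability law (Meyn and Tweedie 2009, Chapter 10).

*Step 3: The limits.* It follows that $\pi_T$ converges to the law of $(2W,1)$. By Lemma 5, $H_t$ converges to the law of $Q$. Hence $k_t/t\to\kappa_1^2$, and
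$$x_t^2=k_t/g_t\sim\kappa_1^2t .$$
The same asymptotics hold for $s_t=x_t+z_t$.

The almost sure regret formula follows from (2). The formula in expectation follows from bounded convergence, using Lemma 3(a) for $x_t^+$ and Lemma 3(b) for $x_t^-$. ∎

### 5.3. Proof of Theorem 2

With salvage, $P$ maps $(z,g)$ to $(z',g)$, where
$$z'=(z-U)^+-g\,(U\wedge z^+)+(1+g)D. \tag{7}$$

*Step 1: $A_t/\sqrt t\to\infty$.* Suppose instead that $A_T=O(\sqrt T)$ along a subsequence. Since $A_t$ is nondecreasing, Lemma 3(a) gives $\Lambda_t=O(\sqrt T)$ uniformly for $T/2\le t<T$. So $g_t\ge\varepsilon$ on these ranges, for some $\varepsilon>0$.

Let $\pi$ be a limit point of $\pi_T$ along the subsequence. Then $\pi(g\ge\varepsilon)\ge1/2$. Since $\sum_{t<T}z_t^-=A_T=o(T)$, we also have $\pi(z<0)=0$.

The kernel $P$ preserves $g$, so $\pi$ conditioned on $\{g\ge\varepsilon\}$ is stationary. Draw $(z,g)$ from this conditional law. By (7), $z'$ has no atoms, and hence $z>0$ almost surely.

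If $\mathbb P(z\le U)=0$, then $z'-z=(1+g)(D-U)$ has negative mean, which contradicts stationarity. So $\{0<z\le U\}$ has positive probability. On this event $z'=(1+g)D-gz$, which is negative with positive probability by Assumption 1(a). This contradicts $\pi(z<0)=0$.

*Step 2: The limiting gap process.* By Step 1 and Lemma 3(a)–(b), $\Lambda_t\sim A_t$ and $g_t\to0$. For $g=0$, recursion (7) is $z'=(z-U)^++D$. By Lindley's theorem, its unique stationary law is that of $Z$. Lemma 5 now gives
$$\pi_T\Rightarrow\text{law of }(Z,0),\qquad k_t\sim Kt,\quad\text{where }K=\ell v_*/2. \tag{8}$$

*Step 3: The conditional mean of salvage.* On $\mathcal E_t$, equation (6) gives
$$\sigma_{t+1}=\big(g_tq_t-(z_t-U_t)^+-(1+g_t)D_t-\zeta_t\big)^+\le(Bg_t+\bar\zeta_t-D_t)^+. \tag{9}$$
Put $\bar\sigma_t=\mathbb E[\sigma_{t+1}\mathbf 1_{\mathcal E_t}\mid\mathcal F_t]$ and $\bar A_t=\sum_{i<t}\bar\sigma_i$.

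For adapted variables with values in $[0,C]$, the partial sums and the sums of conditional means diverge together, and their ratio then tends to one (Dubins and Freedman 1965). Hence $\bar A_t\sim A_t$. Consequently,
$$\bar A_{t+1}^5-\bar A_t^5=(5+o(1))\bar A_t^4\bar\sigma_t,\qquad \bar A_t^4g_t^2\sim K^2t^2,\qquad \nu_t\sim\bar A_t/t. \tag{10}$$

For $g>0$, define $\Psi(z,g)=g^{-2}\,\mathbb E[(z')^-]$, with $z'$ as in (7). Since $(z')^-\le(Bg-D)^+$, we have $0\le\Psi\le f_+B^2/2$.

Deleting $\zeta_t$ from the middle expression in (9) changes it by at most $\bar\zeta_t$, and only when $D_t\le Bg_t+\bar\zeta_t$. Therefore, on $\mathcal E_t$,
$$\big|\bar\sigma_t-g_t^2\Psi(z_t,g_t)\big|\le f_+\bar\zeta_t(Bg_t+\bar\zeta_t). \tag{11}$$

*Step 4: The error in (11) is negligible.* Since $c_0t^{-1/2}\le\nu_t\to0$, we have $\bar\zeta_t^2=o(\nu_t)$. By (11), $\bar\sigma_t\le Cg_t^2+o(\nu_t)$. Then (10) shows that eventually
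$$\bar A_{t+1}^5\le(1+1/t)\bar A_t^5+Ct^2 .$$
Dividing by $t+1$ and summing gives $\bar A_t^5=O(t^3)$.

It follows that $\liminf t^{1/5}g_t>0$ and $\nu_t=O(t^{-2/5})$. Hence $\bar\zeta_t=O(t^{-1/3})=o(g_t)$, and (11) becomes
$$\bar\sigma_t=g_t^2\big(\Psi(z_t,g_t)+o(1)\big). \tag{12}$$

*Step 5: The constant.* Extend $\Psi$ by setting
$$\Psi(z,0)=\tfrac12f(0)(z^+)^2\,\mathbb P(U\ge z).$$
We claim that $\Psi$ is continuous at $(z,0)$ whenever $\mathbb P(U=z)=0$. Let $(z_n,g_n)\to(z,0)$ with $g_n>0$, and condition on $U=u$.

- If $u<z$, then $(z_n')^-=0$ for large $n$.
- If $u>z$, then $(z_n')^-=(g_nz_n^+-(1+g_n)D)^+$ for large $n$. Its mean divided by $g_n^2$ tends to $f(0)(z^+)^2/2$.

Bounded convergence, together with the continuity of $\Psi(\cdot,0)$ at $z$, proves the claim.

Since $Z$ has a density, (8) implies
$$\frac1T\sum_{t<T}\Psi(z_t,g_t)\to\mathbb E\Psi(Z,0)=\tfrac12f(0)J .$$
Combining (10) and (12), and summing by parts, we obtain
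$$\bar A_T^5\sim5K^2\sum_{t<T}t^2\,\Psi(z_t,g_t)\sim\tfrac56K^2f(0)J\,T^3 .$$
By (4), $s_t\sim Kt/A_t\sim\kappa_2t^{2/5}$, because $\kappa_2^5=6K^3/(5f(0)J)$. This also gives the formula for $A_t$. Finally, $x_t=s_t-z_t=s_t+O(\log t)$, and the regret formula follows from (2). ∎

### 5.4. Proof of Theorem 3

By Lemma 3(c)–(d) and Proposition 1(a), eventually
$$s_t\ge\frac{\ell v_D}{4\nu_t}-C,$$
and the right side tends to infinity. Without salvage, (3) and Lemma 3(a) give $\nu_t\le C(\sqrt t+a_t)/t$. This proves the stated rate.

Fix $N>0$. Eventually $s_t\ge N$, so by (1) the process $Y_t=N-x_t$ eventually satisfies $Y_{t+1}\le(Y_t+D_t-U_t)\vee B$. Lemma 2 gives
$$\liminf_T\frac1T\sum_{t=1}^Tx_t^+\ge N-C,$$
with $C$ independent of $N$. Let $N\to\infty$ and apply (2). ∎

## 6. Explicit Solution with Ample Capacity

Suppose that $U\ge2\bar d$ almost surely. A firm that knew the distributions would then face a repeated newsvendor problem and would never hold more than $\bar d$ units. Let $D'$ be an independent copy of $D$.

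**Corollary 1.** *Under Assumption 1 with $U\ge2\bar d$, the variable $Q$ in Theorem 1 satisfies*
$$\operatorname{Var}Q=\frac{m^2}3+\frac43v_D+\frac4{3m}\,\mathbb E\big[(D\wedge D')(D-D')^2\big].$$
*In particular, $\kappa_1^2\ge\ell m^2/6$. In the setting of Theorem 1, the long-run fraction of periods with zero output equals the Gini coefficient $\mathbb E|D-D'|/(2m)$.*

*Proof.* For $W_t\le\bar d$, recursion (5) reads $W_{t+1}=D_t-|W_t|$. So $|W_t|$ is the absolute difference chain, whose stationary law is classical (Feller 1971, Knight 1978). We verify it for completeness.

Write $\bar F=1-F$, and let $R$ have density $\bar F/m$ on $[0,\bar d]$, independently of $D$. The density of $|D-R|$ at $r\ge0$ is
$$\frac1m\int_0^\infty\big[f(y)\bar F(y+r)+f(y+r)\bar F(y)\big]dy=\frac{\bar F(r)}m .$$
Hence $W=D-R$ is stationary for (5), and $Q=2(D-R)^+$.

Stationarity gives $\mathbb EQ=m$. Also,
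$$\mathbb EQ^2=\frac4m\,\mathbb E\int_0^{D\wedge D'}(D-y)^2\,dy .$$
Averaging the integral over the two orderings of $(D,D')$ gives
$$\tfrac16\big[D^2D'+DD'^2+2(D\wedge D')(D-D')^2\big].$$
Taking expectations proves the variance formula.

Output is zero exactly when $z_t\le0$, and $W$ has no atoms. The limiting frequency is therefore
$$\mathbb P(D\le R)=\frac1m\int_0^\infty F(y)\bar F(y)\,dy=\frac{\mathbb E|D-D'|}{2m}. \qquad ∎$$

The term $m^2/3$ remains however small the demand variance is. The firm's own overcorrection makes output erratic, and the firm then holds stock against what it takes to be an unreliable plant.

For example, let $D$ be uniform on $[0,1]$ and let $U\ge2$.

- Without salvage, $x_t\sim\sqrt{11\ell t/60}$. Output has $17/5$ times the variance of demand, and the plant is idle in one third of the periods.
- With salvage, $V=0$, $v_*=1/6$, and $J=1/3$. So $x_t\sim(\ell^3t^2/480)^{1/5}$.

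## 7. Concluding Remark

Under our assumptions, reading output as capacity makes the fitted plant critically loaded whatever its true utilization. The stock then grows like $t^{1/2}$ without salvage and like $t^{2/5}$ with it.

A cap on the target hides the problem without correcting it. Suppose that the target is truncated at $\bar s$, with no salvage or exploration. Then $\nu_t\le\bar s/t$, so by Proposition 1(a) the firm eventually uses $\bar s$ forever, however loose that cap is.

The failure lies in how the data are read. Under a fixed base-stock level $s$, the observed process $s-x_t$ has the stationary law of $V+D$, whose critical quantile is the optimal level. The same records therefore identify the right decision without exploration.

Three cases remain open. The first is a demand density that vanishes at zero, where the argument of Section 4.2 suggests exponents between $2/5$ and $1/2$. The second is a salvage threshold strictly above the production target. The third is the first benchmark heuristic of Chen et al. (2020), which discards censored observations, so that identity (3) no longer applies.

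## Appendix: Technical Proofs for Section 3

**Proof of Lemma 1.** (a) Since $|X|\le B$, Hoeffding's lemma gives $\mathbb Ee^{\lambda X}\le1$ for $\lambda=2\nu/B^2$. The maximal inequality for supermartingales yields $\mathbb P(V>y)\le e^{-\lambda y}$. The bound follows because $D_G\le B$.

(b) The slacks of $(G_n,H_n)$ are eventually bounded away from zero. By Hoeffding's inequality, $\mathbb P(\sup_{j>N}M_j>0)\to0$ as $N\to\infty$, uniformly over large $n$. Maxima over finitely many steps converge weakly, so the laws of $V+D_{G_n}$ converge weakly.

It remains to check that the limit law has a unique quantile. In the limit model, $\mathbb P(V=0)>0$, and upward steps are at most $\bar d$. Suppose that $y\ge0$ and $\mathbb P(V>y)>0$. The strong Markov property at the first passage above $y$ gives $\mathbb P(y<V\le y+\bar d)>0$. Thus the support of $V$ has no gap longer than $\bar d$. Since $F$ has support $[0,\bar d]$, the support of $V+D$ is an interval, as required. ∎

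**Proof of Proposition 1.** In this proof, all $O(\cdot)$ terms are uniform over $G$, $H$, and $\eta$ satisfying the hypotheses. We take $\nu_0$ sufficiently small and use $v\ge v_D/2$ throughout.

*Step 1: Change of measure.* For $0\le\lambda\le1$,
$$\mathbb Ee^{\lambda X}=1-\nu\lambda+\tfrac12(v+\nu^2)\lambda^2+\tfrac16\mathbb EX^3\lambda^3+O(\lambda^4).$$
This is below one for small $\lambda>0$ and above one at $\lambda=4\nu/v$. So $\mathbb Ee^{\gamma X}=1$ for some $\gamma\in(0,4\nu/v)$. Substituting $\gamma$ into the expansion gives
$$\gamma=\frac{2\nu}v+O(\nu^2),\qquad \frac1\gamma=\frac v{2\nu}+\frac{\mathbb EX^3}{3v}+O(\nu). \tag{A1}$$

Let $\tilde{\mathbb P}$ tilt each step by $e^{\gamma X}$. Demands and capacities remain independent. Their joint and marginal likelihood ratios lie in $[1/2,2]$, and $\tilde{\mathbb E}X=\nu+O(\nu^2)\ge\nu/2$.

For $y\ge0$, define
$$\tau_y=\min\{n:M_n>y\},\qquad R_y=M_{\tau_y}-y\in(0,B],\qquad r(y)=\tilde{\mathbb E}R_y .$$
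Wald's likelihood ratio identity gives
$$\mathbb P(V>y)=e^{-\gamma y}\,\tilde{\mathbb E}e^{-\gamma R_y}=e^{-\gamma y}\big(1-\gamma r(y)+O(\gamma^2)\big). \tag{A2}$$

*Step 2: $r$ is Lipschitz above scale $\eta$.* We have $\tilde{\mathbb E}X\ge0$, $\tilde{\mathbb E}X^2\ge v_D/4$, and $|X|\le B$. Hence $\tilde{\mathbb E}X^+\ge v_D/(8B)$, and so $\tilde{\mathbb P}(X\ge1/C)\ge1/C$.

From any point of $[y-B,y]$, the walk therefore passes $y$ within a bounded number of steps, with probability bounded below. So its expected number of visits to $[y-B,y]$ before $\tau_y$ is at most $C$.

By regularity, $X$ falls in any given interval of length $a$ with $\tilde{\mathbb P}$-probability at most $C(a+\eta)$. Summing over the visits gives $\tilde{\mathbb P}(R_y\le a)\le C(a+\eta)$. On $\{R_y>a\}$ we have $R_{y+a}=R_y-a$. Consequently,
$$|r(y)-r(y')|\le C(|y-y'|+\eta)\qquad\text{for }y,y'\ge0. \tag{A3}$$

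*Step 3: $r$ is nearly constant far from zero.* Let $\omega(L)=\sup_{y,y'\ge L}|r(y)-r(y')|$ for $L\ge0$. If $y\ge L+B$, stop the walk when $y-M_n$ first falls below $L+B$. This expresses $r(y)$ as an average of values of $r$ on $[L,L+B)$. Hence $\omega(L)$ equals the oscillation of $r$ on that interval.

For any $|a|\le\bar d/2$, two tilted demands $D_G,D_G'$ can be coupled so that
$$\tilde{\mathbb P}(|D_G-D_G'-a|\le\eta)\ge f_-\bar d/16 .$$
To see this, assume by symmetry that $a\ge0$. The interval $[0,\bar d/2]$ contains at least $\bar d/(4\eta)$ disjoint intervals $I_j$ of length $\eta$. Both $I_j$ and $I_j+a$ have tilted mass at least $f_-\eta/4$. Match that much mass on each $(I_j+a)\times I_j$, and couple the remainder arbitrarily.

Put $n=\lceil2B/\bar d\rceil$, and take $y,y'\in[L+nB,L+(n+1)B)$. Run two walks for $n$ steps with common capacities, using the above coupling independently at each step with $a=(y-y')/n$. The remaining distances $y-M_j$ and $y'-M_j'$ stay at least $L$. With probability at least $p=(f_-\bar d/16)^n$, they end within $n\eta$ of each other.

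The Markov property and (A3) give $\omega(L+nB)\le(1-p)\omega(L)+C\eta$. Since $\omega(0)\le B$, iteration yields
$$\omega(L)\le C(e^{-L/C}+\eta). \tag{A4}$$

*Step 4: The quantile.* Let $L=C_1\log(2/\nu)$, with $C_1$ large enough that (A4) gives $\omega(L)=O(\nu+\eta)$. For $s\ge L+B$, averaging (A2) over $y=s-D_G$ gives
$$\mathbb P(V+D_G>s)=\exp\Big\{-\gamma\big[s-\mathbb ED_G+r(L)+O(\nu+\eta)\big]\Big\}.$$
For small $\nu_0$, the quantity $\ell/\gamma$ exceeds $L$ by any prescribed constant. Hence
$$S(G,H)=\ell/\gamma+\mathbb ED_G-r(L)+O(\nu+\eta).$$
By (A1),
$$\epsilon(G,H)=\frac{\ell\,\mathbb EX^3}{3v}+\mathbb ED_G-r(L)+O(\nu+\eta). \tag{A5}$$
This proves part (a).

*Step 5: Comparison of two models.* Because the two slacks are within a factor of two, (A5) holds for both models with the same $L$. Its first two terms differ between the models by $O(\delta)$.

By (A1), $|\gamma-\gamma'|=O(\delta+\nu^2)$. So the tilted step laws are within total variation distance $O(\delta+\nu^2)$. Couple the two tilted walks maximally at each step. The probability that they disagree by time $\tau_L$ is at most $C(\delta+\nu^2)\tilde{\mathbb E}\tau_L$, and Wald's identity gives $\tilde{\mathbb E}\tau_L\le2(L+B)/\nu$.

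The two values of $r(L)$ therefore differ by $O\big((\nu+\delta/\nu)\log(1/\nu)\big)$. Together with (A5), this proves part (b). ∎

## References

Cachon, G. P., A. G. Kök. 2007. Implementation of the newsvendor model with clearance pricing: How to (and how not to) estimate a salvage value. *Manuf. Serv. Oper. Manag.* **9**(3): 276–290.

Chen, B., J. Jiang, J. Zhang, Z. Zhou. 2024. Learning to order for inventory systems with lost sales and uncertain supplies. *Management Sci.* doi:10.1287/mnsc.2022.02476.

Chen, W., C. Shi, I. Duenyas. 2020. Optimal learning algorithms for stochastic inventory systems with random capacities. *Prod. Oper. Manag.* **29**(7): 1624–1649.

Ciarallo, F. W., R. Akella, T. E. Morton. 1994. A periodic review, production planning model with uncertain capacity and uncertain demand: Optimality of extended myopic policies. *Management Sci.* **40**(3): 320–332.

Cooper, W. L., T. Homem-de-Mello, A. J. Kleywegt. 2006. Models of the spiral-down effect in revenue management. *Oper. Res.* **54**(5): 968–987.

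Dubins, L. E., D. A. Freedman. 1965. A sharper form of the Borel–Cantelli lemma and the strong law. *Ann. Math. Statist.* **36**(3): 800–807.

Esponda, I., D. Pouzo. 2016. Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica* **84**(3): 1093–1130.

Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Glasserman, P. 1997. Bounds and asymptotics for planning critical safety stocks. *Oper. Res.* **45**(2): 244–257.

Glasserman, P., T.-W. Liu. 1997. Corrected diffusion approximations for a multistage production-inventory system. *Math. Oper. Res.* **22**(1): 186–201.

Güllü, R. 1998. Base stock policies for production/inventory problems with uncertain capacity levels. *Eur. J. Oper. Res.* **105**(1): 43–51.

Hajek, B. 1982. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* **14**(3): 502–525.

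Knight, F. B. 1978. On the absolute difference chains. *Z. Wahrsch. Verw. Gebiete* **43**: 57–63.

Lee, S., T. Homem-de-Mello, A. J. Kleywegt. 2012. Newsvendor-type models with decision-dependent uncertainty. *Math. Methods Oper. Res.* **76**: 189–221.

Meyn, S., R. L. Tweedie. 2009. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, Cambridge.

Pang, G., D. Yao, H. Yin. 2026. Data-driven Brownian reflection control. arXiv:2609.03870.

Pedregal, D. J., J. R. Trapero. 2024. Censored data forecasting: Applying Tobit exponential smoothing with time aggregation. arXiv:2409.05412.

Selçuk, B., I. J. B. F. Adan, A. G. de Kok, J. C. Fransoo. 2009. An explicit analysis of the lead time syndrome: Stability condition and performance evaluation. *Int. J. Prod. Res.* **47**(9): 2507–2529.

Siegmund, D. 1979. Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.* **11**(4): 701–719.

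Tayur, S. 1993. Computing the optimal policy for capacitated inventory models. *Stoch. Models* **9**: 585–598.
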